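# Nearest Neighbor Clustering Is Consistent for Every Strongly Mixing Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Luxburg, Bubeck, Jegelka and Kaufmann (2007) proved that nearest neighbor clustering is weakly consistent for independent data, provided the empirical objective satisfies a concentration inequality. In their applications the number $m$ of seeds must obey $m^2\log n=o(n)$. We drop independence and replace the concentration hypothesis by a qualitative continuity condition. The algorithm is strongly consistent for every stationary strongly mixing sequence, however slowly it mixes. It may use $n^\gamma$ seeds for any $\gamma<1$, and the seeds may depend on the data in any way, as long as they become dense. The bound on the number of seeds is optimal, and under ergodicity alone no algorithm is consistent. The proof rests on a uniform law of large numbers over all Voronoi partitions. We derive it by showing that a random thinning of a strongly mixing sequence is almost independent at every polynomial resolution.

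## 1 General setup and notation

Nearest neighbor clustering divides the space into the Voronoi cells of a few seeds and looks for the best way to merge these cells into $K$ clusters. For independent data, the number of cells controls overfitting. Dependent data contain less information, by an amount that the user usually does not know. We ask whether one choice of the number of cells can work whatever the speed at which the dependence fades.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary sequence in $\mathbb R^d$, $d\ge1$, with an arbitrary marginal distribution $P$. We observe $X_1,\dots,X_n$. The sequence is *strongly mixing* if
$$\alpha(k):=\sup\{|\Pr(E\cap E')-\Pr(E)\Pr(E')| : E\in\sigma(X_t,t\le0),\ E'\in\sigma(X_t,t\ge k)\}$$
tends to $0$. Such a sequence is ergodic. The notation is as follows.

| Symbol | Meaning |
|---|---|
| $P_n$ | empirical measure of the sample; we write $Pg=\int g\,dP$ |
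| $\mathcal H$ | all measurable $f:\mathbb R^d\to\{1,\dots,K\}$, with $K$ fixed |
| $d_P(f,g)$ | the pseudo-distance $P(f\ne g)$ |
| $Q,\ Q_n$ | true and empirical objective, with values in $[0,\infty]$ |
| $A,\ A_n$ | true and empirical constraint, each a predicate on $\mathcal H$ |
| $z_1,\dots,z_m$ | seeds in $\mathbb R^d$; both they and $m$ may depend on $n$ and on the data |
| $NN(x)$ | the seed closest to $x$, with ties going to the smallest index |
| $e_n(x)$ | $\min(2,\lVert x-NN(x)\rVert)$ |
| $\mu_f,\ \mu_{n,f}$ | images of $P$ and $P_n$ under $x\mapsto(x,f(x))$ |
| $C$ | constants depending only on $d$ |

For probability measures on $\mathbb R^d\times\{1,\dots,K\}$ we put $\beta(\mu,\mu')=\sup|\mu g-\mu'g|$. The supremum runs over all $g$ that are bounded by $1$ and $1$-Lipschitz in the first argument. This distance metrizes weak convergence.

We use the function spaces
$$\mathcal F=\{f\in\mathcal H: A(f)\},\qquad \mathcal H_n=\{f\in\mathcal H: f=f\circ NN\},\qquad \mathcal F_n=\{f\in\mathcal H_n: A_n(f)\}.$$
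We assume that $\mathcal F$ is nonempty and that $Q$ is finite on it, and we set $Q^*=\inf_{\mathcal F}Q$. Nearest neighbor clustering returns any
$$f_n\in\operatorname*{argmin}_{f\in\mathcal F_n}Q_n(f),$$
or an arbitrary function if $\mathcal F_n$ is empty. The suprema over seeds that occur below are universally measurable, and we work with completed probability spaces.

## 2 Main result: consistency under strong mixing

**Theorem 1 (Consistency without independence)** *Let $(X_t)$ be stationary and strongly mixing, and let $0<\gamma<1$. Suppose that the following conditions hold almost surely.*

1. *For every sequence $g_n\in\mathcal F_n$ with $\beta(\mu_{n,g_n},\mu_{g_n})\to0$, we have $Q_n(g_n)-Q(g_n)\to0$.*
2. *If $f\in\mathcal F$, $g_n\in\mathcal H_n$ and $d_P(g_n,f)\to0$, then $A_n(g_n)$ holds for all large $n$.*
3. *$Q$ is continuous with respect to $d_P$ at every $f\in\mathcal F$.*
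4. *$Pe_n\to0$, and $m\le n^\gamma$ for all large $n$.*

*Then $\limsup Q(f_n)\le Q^*$ almost surely. If in addition $A(f_n)$ holds eventually almost surely, and in particular if there is no constraint, then $Q(f_n)\to Q^*$ almost surely.*

The original algorithm uses the seeds $X_1,\dots,X_m$. By ergodicity the data are almost surely dense in the support of $P$, so these seeds satisfy $Pe_n\to0$ as soon as $m\to\infty$. Seeds optimized on the sample, for instance by vector quantization, are also allowed.

Theorem 1 of von Luxburg et al. (2007) treats i.i.d. data and gives convergence in probability. It compares $f_n$ with almost everywhere continuous clusterings, requires uniform continuity of $Q$, and also assumes that $f_n$ is feasible with probability tending to one. Its main hypothesis is
$$K^m(2n)^{(d+1)m^2}\sup_f\Pr(|Q_n(f)-Q(f)|>\varepsilon)\to0 .$$
The role of this hypothesis is to give $\sup_{\mathcal F_n}|Q_n-Q|\to0$. Apart from the mode of convergence, Condition 1 is weaker than that conclusion. In Section 4 we verify it by continuity alone. For objectives based on a similarity function this requires the similarity to be continuous almost everywhere. The i.i.d. theory does not need such a restriction, but under strong mixing some restriction is unavoidable.

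Bubeck and von Luxburg (2009) extend the original theorem to other function classes, and Lugosi and Nobel (1996) prove uniform laws for growing families of partitions. Both assume independence. Adams and Nobel (2010) prove a uniform law under ergodic sampling, but for a fixed Vapnik–Chervonenkis class. The usual reduction to independent blocks (Yu, 1994; see McDonald et al., 2011, for histograms) needs the stronger property of absolute regularity. Under strong mixing, Steinwart et al. (2009) obtain explicit tuning conditions for support vector machines from polynomial decay of the coefficients. The clustering of entire time series (Ryabko, 2010) is a different problem.

To show the limits of Theorem 1, take $d=1$, $K=2$, no constraint, and
$$Q(f)=\int_0^1\big|P(x\le u,\ f(x)=1)-cu\big|\,du,\qquad c=0.49. \tag{1}$$
Let $Q_n$ be the same expression with $P_n$ in place of $P$. This objective asks the first cluster to be a uniform background of mass $c$. Conditions 1–3 hold for every $P$, because $|Q_n(f)-Q(f)|\le\beta(\mu_{n,f},\mu_f)$ and $|Q(f)-Q(g)|\le d_P(f,g)$.

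**Theorem 2 (Sharpness)** *Consider the objective (1).*

*(a) Let the seeds be $X_1,\dots,X_m$, where $m=m(n)\le n$ is deterministic and $\limsup\log m/\log n=1$. There is a stationary strongly mixing sequence for which $Q^*=0$ and $\limsup\Pr(Q(f_n)\ge1/25)=1$, for every choice of the minimizers $f_n$.*

*(b) No measurable clustering rule satisfies $Q(f_n)\to Q^*$ in probability for all stationary ergodic sequences in $[0,1]$.*

If $P$ is uniform, any clustering made of $m$ intervals has $Q\ge c/(4m^2)$, so $m\to\infty$ is necessary too. Hence the original algorithm has the guarantee of Theorem 1 for all strongly mixing sequences **if and only if $m\to\infty$ and $\limsup\log m/\log n<1$.**

## 3 Proof of Theorem 1

We control an estimation error and an approximation error. Sections 3.1 and 3.2 show that, almost surely,
$$\max_{g\in\mathcal H_n}\beta(\mu_{n,g},\mu_g)\to0, \tag{2}$$
$$\min_{g\in\mathcal H_n}d_P(g,f)\to0\quad\text{for all } f\in\mathcal H. \tag{3}$$

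These two statements imply the theorem. Given $f\in\mathcal F$, let $g_n$ attain the minimum in (3). By Condition 2, $g_n\in\mathcal F_n$ for large $n$. Then (2) and Conditions 1 and 3 give
$$Q(f_n)=Q_n(f_n)+o(1)\le Q_n(g_n)+o(1)=Q(g_n)+o(1)\to Q(f).$$
Taking the infimum over $f$ proves the first claim. The second follows because $A(f_n)$ implies $Q(f_n)\ge Q^*$.

### 3.1 Estimation error

There are exponentially many candidate clusterings, and strong mixing without a rate provides no exponential inequality for the sample. We obtain one for a random subsample instead.

We need the following inequality of Dehling and Philipp (1982, Lemma 2.2). Let $\xi$ and $\eta$ be random vectors in the unit ball of a separable Hilbert space, determined by $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+k}$ respectively. Then
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le10\,\alpha(k). \tag{4}$$

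Let $\pi$ be a measurable map from $\mathbb R^d$ to a set of $N$ symbols. Put $Y_t=\pi(X_t)$, and let $r$ be the law of $Y_t$. Let $S$ contain each element of $\{1,\dots,n\}$ with probability $p$, independently of the other elements and of the data. We define three conditional laws of $Y_t$:

- $q_t^-$ is its law given $S$ and the $Y_s$ with $s\in S$, $s<t$;
- $q_t^+$ is its law given $S$ and the $Y_s$ with $s\in S$, $s>t$;
- $q_t$ is its law given $S$ and the $Y_s$ with $s\in S$, $s\ne t$.

The next lemma is the central step. It says that, for a suitable $p$, the thinned past is nearly useless for predicting $Y_t$. The formula for $h'$ in its proof is the one behind the area theorem of coding theory (Ashikhmin et al., 2004). Choosing a sampling density by averaging an entropy increment is an idea from the pinning lemma (Montanari, 2008).

**Lemma 3 (Thinning)** *For every $\kappa>0$ there is a function $\varepsilon_\kappa(w)$, depending only on $\kappa$ and $\alpha(\cdot)$ and tending to $0$ as $w\to\infty$, with the following property. For all $n\ge1$, all $w\ge2$ and all $\pi$ with $N\le w^\kappa$, there is a $p\in[w^{-3},w^{-2}]$ such that*
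$$\frac1n\sum_{t=1}^n\mathbb E\|q_t^--r\|_1\le\varepsilon_\kappa(w).$$

*Proof.* Let $U$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $Y,q^-,q^+,q$ for the objects with index $U$.

*Step 1: an entropy identity.* With $H$ denoting Shannon entropy, define
$$h(p)=\frac1n\sum_{I\subset\{1,\dots,n\}}p^{|I|}(1-p)^{n-|I|}\,H\big((Y_s)_{s\in I}\big).$$
Apply the chain rule in increasing and in decreasing order of time. Since the event $t\in S$ is independent of $S\setminus\{t\}$, we get
$$h(p)/p=-\mathbb E\log q^-(Y)=-\mathbb E\log q^+(Y).$$
Differentiating in the inclusion probability of $t$ gives the mean increase in entropy caused by adding $t$ to $S\setminus\{t\}$. Summing over $t$ yields $h'(p)=-\mathbb E\log q(Y)$.

Now put
$$G(p)=\mathbb E\log\frac{q^-(Y)}{r(Y)}=H(Y)-\frac{h(p)}p\ \in[0,\log N].$$
The identities above give
$$D(p):=pG'(p)=\mathbb E\log\frac{q(Y)}{q^-(Y)}=\mathbb E\log\frac{q(Y)}{q^+(Y)}\ \ge0. \tag{5}$$
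Let $Z=\log\big(q(Y)/\sqrt{q^-(Y)q^+(Y)}\big)$, so that $\mathbb EZ=D(p)$. Since $\mathbb E[q^\pm(Y)/q(Y)]\le1$, the negative part of $Z$ has mean at most $1$. Hence $\mathbb EZ_+\le D(p)+1$.

*Step 2: using the mixing condition.* Assume $p\le1/w$. Put $k=\lceil\sqrt w\,\rceil$ and $a(w)=10\alpha(k)+k/w$, which tends to $0$. For $T\ge0$ define
$$\xi_T(y)=\sqrt{q^-(y)}\;1_{\{q^-(y)>Tr(y)\}},\qquad B_T=\{q^-(Y)>Tr(Y)\}.$$
We claim that
$$\mathbb E[e^{-Z}1_{B_T}]\le\mathbb E\big\langle\xi_T,\sqrt{q^+}\big\rangle\le\mathbb E\big\langle\xi_T,\sqrt r\big\rangle+a(w). \tag{6}$$
The left side equals $\mathbb E[\xi_T(Y)\sqrt{q^+(Y)}/q(Y)]$. Integrating $Y$ against its conditional law $q$ gives the first inequality.

For the second, condition on $(S,U)$. The set $S$ meets $(U,U+k]$ with probability at most $k/w$, and in that case we bound the inner product by $1$. Otherwise (4) applies. By Jensen's inequality, $\mathbb E[\sqrt{q^+(y)}\mid S,U]\le\sqrt{r(y)}$, and (6) follows.

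*Step 3: $G$ is much smaller than $\log w$.* By (5), the integral of $D(p)/p$ over $[w^{-2},w^{-1}]$ is at most $\log N\le\kappa\log w$. So $D(p_1)\le\kappa$ for some $p_1$ in this interval.

Take $p=p_1$, $T\ge1$ and $z>0$. We have $\langle\xi_T,\sqrt r\rangle\le T^{-1/2}$. Splitting according to whether $Z>z$, we get from (6) and Markov's inequality that
$$\Pr(B_T)\le\frac{\kappa+1}z+e^z\big(T^{-1/2}+a(w)\big).$$
Moreover, $\log(1/r(Y))\le\log N+1/(Nr(Y))$, and the last term has mean at most $1$. Therefore $G(p_1)\le\log T+\Pr(B_T)\log N+1$. This shows that $G(p_1)\le\theta(w)\log w$, where
$$\theta(w)=\inf_{z>0,\,T\ge1}\left\{\frac{1+\log T}{\log w}+\frac{\kappa(\kappa+1)}z+\kappa e^z\big(T^{-1/2}+a(w)\big)\right\}.$$
Choosing first $z$, then $T$, and then $w$ large shows that $\theta(w)\to0$.

*Step 4: averaging a second time.* The function $G$ is nonnegative and nondecreasing. Hence the integral of $D(p)/p$ over $[w^{-3},w^{-2}]$ is at most $G(p_1)$, and some $p$ in this interval has $D(p)\le\theta(w)$. For this $p$, Jensen's inequality and (6) with $T=0$ give
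$$\mathbb E\big\langle\sqrt{q^-},\sqrt r\big\rangle\ge e^{-D(p)}-a(w)\ge1-\theta(w)-a(w).$$
By the Cauchy–Schwarz inequality, $\|q^--r\|_1^2\le8(1-\langle\sqrt{q^-},\sqrt r\rangle)$. We may therefore take $\varepsilon_\kappa(w)=\sqrt{8(\theta(w)+a(w))}$. □

We can now handle exponentially many functions at once.

**Lemma 4 (Finite classes)** *In the setting of Lemma 3, let $\mathcal G$ be a finite class of $[-1,1]$-valued functions of the $N$ symbols. Then*
$$\mathbb E\max_{g\in\mathcal G}\Big|\frac1n\sum_{t=1}^ng(Y_t)-rg\Big|\le6w^3\sqrt{\frac{\log(2|\mathcal G|)}n}+\varepsilon_\kappa(w).$$

*Proof.* Take $p$ from Lemma 3 and let $\sigma_t=1_{\{t\in S\}}$. The difference on the left equals
$$\frac1n\sum_t\Big(1-\frac{\sigma_t}p\Big)\big(g(Y_t)-rg\big)+\frac1n\sum_t\frac{\sigma_t}p\big(g(Y_t)-q_t^-g\big)+\frac1n\sum_t\frac{\sigma_t}p\big(q_t^-g-rg\big).$$
Given the data, the terms of the first sum are independent and centered. Given $S$, the terms of the second are martingale differences. All these terms are bounded by $2/p$. By the Hoeffding–Azuma bound on moment generating functions, each of these two averages has expected maximal absolute value at most $(2/p)\sqrt{2\log(2|\mathcal G|)/n}$.

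The third average is at most $(np)^{-1}\sum_t\sigma_t\|q_t^--r\|_1$ in absolute value, for every $g$. Since $\sigma_t$ is independent of $q_t^-$, this bound has mean at most $\varepsilon_\kappa(w)$. □

To apply Lemma 4 we need a single partition of polynomial size that approximates all Voronoi partitions. The construction is the familiar one for cuttings in computational geometry (Clarkson, 1987; Haussler and Welzl, 1987). We include it because $P$ is arbitrary. Say that an affine function *cuts* a set if it takes both a positive and a negative value there.

**Lemma 5** *For every $\tau\ge2$ there is a partition of $\mathbb R^d$ into relatively open polytopes and one remainder set with the following properties. The remainder has $P$-mass at most $1/\tau$. The number of polytopes and the number of distinct vertices are at most $C\tau^{2d^2}$. For every affine function, the polytopes that it cuts have total $P$-mass at most $1/\tau$.*

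*Proof.* Consider the sets
$$W=\{x:\max_i\ell_i(x)>0>\min_i\ell_i(x)\}$$
formed from at most $d+1$ affine functions $\ell_i$. Their Vapnik–Chervonenkis dimension is bounded in terms of $d$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is a set $E$ of at most $C\tau^2$ points that meets every such $W$ with $P(W)>1/\tau$. Add to $E$ the vertices of a full-dimensional simplex of mass at least $1-1/\tau$.

The set $E$ spans at most $|E|^d$ hyperplanes, whose arrangement has at most $C\tau^{2d^2}$ faces of all dimensions. Our polytopes are the faces inside the simplex, and the remainder is its complement.

Let $\ell\ne0$ be affine. Consider the affine functions $\ell'$ such that, at each $y\in E$, $\ell'(y)\ge0$ if $\ell(y)\ge0$ and $\ell'(y)\le0$ if $\ell(y)\le0$. They form a pointed polyhedral cone in $\mathbb R^{d+1}$. By Carathéodory's theorem, $\ell$ is a positive combination of at most $d+1$ generators $\ell_i$ of extreme rays of this cone.

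Each $\ell_i$ vanishes at $d$ affinely independent points of $E$, so the associated set $W$ is a union of faces. By the definition of the cone, $W$ misses $E$, and hence $P(W)\le1/\tau$. On a face outside $W$, the $\ell_i$ are all nonnegative or all nonpositive, so $\ell$ does not cut that face. □

Let $\mathcal V_m$ be the class of $\{-1,1\}$-valued functions that are constant on the Voronoi cells of some list of at most $m$ seeds in $\mathbb R^d$. For a signed measure $\sigma$, put $\|\sigma\|_m=\sup_{g\in\mathcal V_m}\sigma g$. Equivalently, $\|\sigma\|_m$ is the supremum of $\sum_i|\sigma(V_i)|$ over all Voronoi partitions $(V_i)$ with at most $m$ cells.

**Lemma 6** *If $\gamma<1$ and $m=m(n)\le n^\gamma$ is deterministic, then $\mathbb E\|P_n-P\|_m\to0$.*

*Proof.* Use the partition of Lemma 5 with $\tau=n^3$. Let $g\in\mathcal V_m$ have seeds $z_1,\dots,z_m$, repeated if necessary. The functions $\ell_{ij}(x)=\|x-z_i\|^2-\|x-z_j\|^2$ are affine in $x$. If none of them cuts a given relatively open polytope, then each has a constant sign in $\{-,0,+\}$ on it, and so $g$ is constant there. Define $g^+=g$ on these polytopes and $g^+=1$ elsewhere. Then $g\le g^+$ and $P(g^+-g)\le2m^2/\tau\le2/n$. Hence
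$$\|P_n-P\|_m\le\max_{g\in\mathcal V_m}(P_ng^+-Pg^+)+2/n .$$

The function $g^+$ is determined by the $m$ cell labels and by the signs of all $\ell_{ij}$ at all vertices. These are the signs of at most $Cn^{6d^2+2}$ quadratic polynomials in the $md$ coordinates of the seeds. For $s\ge v$, a list of $s$ quadratic polynomials in $v$ variables has at most $(16es/v)^v$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). So the logarithm of the number of functions $g^+$ is at most $Cm\log n$.

Let $\pi(x)$ be the part of the partition containing $x$, and let $w=n^{(1-\gamma)/12}$. For large $n$ we have $N\le w^\kappa$, with $\kappa$ depending only on $d$ and $\gamma$. Lemma 4 gives
$$\mathbb E\|P_n-P\|_m\le Cn^{-(1-\gamma)/4}\sqrt{\log n}+\varepsilon_\kappa(w)+2/n\to0 .\qquad\square$$

This convergence comes with no summable rate, so the Borel–Cantelli lemma does not apply. Instead we use the mixing condition a second time.

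**Proposition 7 (Uniform law for Voronoi partitions)** *For every stationary strongly mixing sequence in $\mathbb R^d$ and every $0<\gamma<1$,*
$$\|P_n-P\|_{\lfloor n^\gamma\rfloor}\to0\quad\text{almost surely.}$$

*Proof.* Choose $\delta>0$ with $\gamma(1+\delta)<1-3\delta$. For large $j$ put
$$n_j=\exp\big((1+\delta)^j\big),\qquad m_j=\lfloor n_{j+1}^\gamma\rfloor,\qquad b_j=\lfloor n_j^{1-3\delta}\rfloor .$$
It suffices to prove that $\sup_{n\ge n_j}\|P_n-P\|_{m_j}\to0$. Let $P_{(s,t]}$ be the empirical measure of $X_{s+1},\dots,X_t$, and set
$$I_{j,s}=\|P_{(sb_j,(s+1)b_j]}-P\|_{m_j}\in[0,2],\qquad s\in\mathbb Z.$$
Lemma 6 shows that $\mathbb EI_{j,0}\to0$.

*Step 1: a scale at which past and future agree.* Let $M_j^+(k)$ and $M_j^-(k)$ be the averages of $I_{j,s}$ over $0\le s<k$ and over $-k\le s<0$. By stationarity,
$$\mathbb E\big(M_j^+(k)-M_j^-(k)\big)^2=4\,\mathbb EM_j^+(k)^2-4\,\mathbb EM_j^+(2k)^2 .$$
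Summed over the powers of two in $[n_j^\delta,n_j^{2\delta}]$, the right side telescopes to at most $16$. So for one such power $k_j$, the left side is $O(1/\log n_j)$. Define
$$R_j=M_j^+(k_j),\qquad R_j'=M_j^-(k_j)-I_{j,-1}/k_j .$$
Then $R_j$ depends on times $\ge1$, and $R_j'$ on times $\le-b_j$. We have $\mathbb ER_j\to0$. Since $\log n_j$ grows geometrically, we also have $\sum_j\mathbb E|R_j-R_j'|<\infty$.

*Step 2: $R_j\to0$ almost surely.* Since $\mathbb E|R_j-R_j'|=\int_0^\infty\Pr(\{R_j>\lambda\}\triangle\{R_j'>\lambda\})\,d\lambda$, almost every $\lambda>0$ satisfies
$$\eta_J:=\sum_{j\ge J}\Pr(\{R_j>\lambda\}\triangle\{R_j'>\lambda\})\to0 .$$
Fix such a $\lambda$, and let $u_{J,J'}=\Pr(\max_{J\le j\le J'}R_j>\lambda)$. Comparing this event with the corresponding event for the $R'_j$ gives
$$u_{J,J'}(1-u_{J,J'})\le2\eta_J+\alpha(b_J).$$
For large $J$ the right side is below $2/9$, so $u_{J,J'}\notin[1/3,2/3]$. For large $J$ we also have $\Pr(R_j>\lambda)<1/3$ for all $j\ge J$. Thus $u_{J,J'}$ starts below $1/3$ and increases with $J'$ in steps smaller than $1/3$, so it stays below $1/3$. Consequently
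$$\Pr\big(\sup_{j\ge J}R_j>\lambda\big)\le\tfrac32\big(2\eta_J+\alpha(b_J)\big)\to0 .$$

*Step 3: all sample sizes.* Let $\bar R_J=\sup_{j\ge J}R_j$, so that $\mathbb E\bar R_J\to0$. Let $\vartheta$ be the time shift, and put $l=b_jk_j\le n_j^{1-\delta}$. For $j\ge J$, the triangle inequality gives $\|P_{(t,t+l]}-P\|_{m_j}\le\bar R_J\circ\vartheta^t$. The measure $P_n-n^{-1}\sum_{t=0}^{n-1}P_{(t,t+l]}$ has total variation norm at most $2l/n$. Hence, for $n\ge n_j$,
$$\|P_n-P\|_{m_j}\le\frac1n\sum_{t=0}^{n-1}\bar R_J\circ\vartheta^t+2n_j^{-\delta}.$$
By the ergodic theorem the average tends to $\mathbb E\bar R_J$. Let $j\to\infty$ and then $J\to\infty$. □

We can now prove (2). Let $f\in\mathcal H_n$, and let $g$ be a test function in the definition of $\beta$. The function $g(NN(x),f(x))$ is constant on Voronoi cells, takes values in $[-1,1]$, and differs from $g(x,f(x))$ by at most $e_n(x)$. Therefore
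$$\beta(\mu_{n,f},\mu_f)\le\|P_n-P\|_m+Pe_n+P_ne_n .$$
The first two terms tend to zero by Proposition 7 and Condition 4. By ergodicity, $P_n\to P$ weakly almost surely. The functions $e_n$ are uniformly bounded and $1$-Lipschitz, so $P_ne_n-Pe_n\to0$ as well.

### 3.2 Approximation error

**Lemma 8** *If $Pe_n\to0$, then (3) holds.*

*Proof.* Let $f\in\mathcal H$ and $\varepsilon>0$. Choose compact sets $C_k\subset\{f=k\}$ of total mass at least $1-\varepsilon$. Their mutual distances exceed $2\delta$ for some $\delta\in(0,1)$. Give each Voronoi cell the label of a set $C_k$ closest to its seed. Then every $x\in C_k$ with $e_n(x)\le\delta$ receives label $k$. The resulting $g_n\in\mathcal H_n$ satisfies $d_P(g_n,f)\le\varepsilon+Pe_n/\delta$. □

This completes the proof of Theorem 1.

## 4 Applications

We treat the four objective functions of von Luxburg et al. (2007). Throughout this section the data are stationary and strongly mixing, and the seeds satisfy Condition 4. Each objective has the form $Q(f)=\Psi(\mu_f)$ and $Q_n(f)=\Psi(\mu_{n,f})$.

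Two observations will be used. First, the measures $\mu_f$ form a tight family. So if $\beta(\mu_{n,g_n},\mu_{g_n})\to0$, every subsequence has a further subsequence along which $\mu_{n,g_n}$ and $\mu_{g_n}$ have a common weak limit $\mu$, with first marginal $P$. Second, $d_P(g_n,f)\to0$ implies $\mu_{g_n}\to\mu_f$ weakly.

### 4.1 Normalized cut, ratio cut and the between-within ratio

Let $s\ge0$ be a bounded measurable similarity function. Define
$$J_{kl}(\mu)=\iint s(x,y)\,1_{\{i=k,\,j=l\}}\,d\mu(x,i)\,d\mu(y,j),\qquad \Psi(\mu)=\sum_{k=1}^K\frac{\sum_{l\ne k}J_{kl}(\mu)}{\Phi_k(\mu)},$$
with $\Psi=\infty$ if a denominator vanishes. The three objectives correspond to three denominators:

- the normalized cut has $\Phi_k=\sum_lJ_{kl}$;
- the ratio cut has $\Phi_k(\mu)=\mu(\mathbb R^d\times\{k\})$;
- the between-within ratio has $\Phi_k=J_{kk}$.

Omitting the diagonal terms from the empirical sums changes them by $O(1/n)$ and does not affect the proof below.

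Fix $a>0$ and any sequence $a_n\to a$. Let $A(f)$ mean $\min_k\Phi_k(\mu_f)>a$, and let $A_n(f)$ mean $\min_k\Phi_k(\mu_{n,f})>a_n$. Write $Q^*(a)$ for the optimal value.

**Theorem 9 (Consistency for cut objectives)** *Suppose that $s$ is continuous $P\otimes P$-almost everywhere. Then almost surely*
$$\limsup Q(f_n)\le Q^*(a),\qquad\liminf\min_k\Phi_k(\mu_{f_n})\ge a .$$
*For all but countably many $a$, we have $Q(f_n)\to Q^*(a)$ almost surely. This holds for every $a$ if $a_n$ decreases to $a$ slowly enough, at a speed depending on the law of the data and the seeds.*

*Proof.* If $\mu_n\to\mu$ weakly, then $\mu_n\otimes\mu_n\to\mu\otimes\mu$ weakly. So $J_{kl}$ and $\Phi_k$ are weakly continuous at every $\mu$ with first marginal $P$. The same holds for $\Psi$ if all $\Phi_k(\mu)$ are positive. This gives Condition 3. It also gives Condition 1, since for $g_n\in\mathcal F_n$ any common limit $\mu$ has $\Phi_k(\mu)\ge a$.

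Together with (2), the same subsequence argument shows that almost surely
$$\zeta_n:=\max_{g\in\mathcal H_n}\max_k|\Phi_k(\mu_{n,g})-\Phi_k(\mu_g)|\to0 .$$
Condition 2 follows because the inequality in $A$ is strict. Theorem 1 and $\zeta_n\to0$ now give the two displayed claims.

For every $a'<a$, the clustering $f_n$ is eventually feasible at level $a'$, so $\liminf Q(f_n)\ge Q^*(a')$. The monotone function $Q^*(\cdot)$ has at most countably many jumps, which proves the next claim. Finally, since $\zeta_n\to0$ almost surely, there are deterministic $\delta_n\downarrow0$ with $\zeta_n\le\delta_n$ eventually almost surely. If $a_n\ge a+\delta_n$, then $A(f_n)$ holds eventually. □

**Remark** Some regularity of $s$ is needed. Let the binary digits of $X_t\in[0,1]$ be independent stationary two-state Markov chains, each switching with probability $1/4$. This sequence is strongly mixing, by the facts recalled in Section 5.1. For $t\ne t'$, the digits of $X_t$ and $X_{t'}$ agree with limiting frequency $1/2+2^{-|t-t'|-1}$. So all pairs of sample points lie in one fixed $P\otimes P$-null set. Changing a measurable $s$ on this set changes the observed similarities at will and leaves $Q$ untouched.

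### 4.2 The K-means objective

Let $\mu^k=\mu(\cdot\times\{k\})$. With the convention $0/0=0$, the within-cluster sum of squares is
$$\Psi(\mu)=\sum_{k=1}^K\left(\int\|x\|^2d\mu^k-\frac{\|\int x\,d\mu^k\|^2}{\mu^k(\mathbb R^d)}\right).$$
Von Luxburg et al. (2007) assume bounded support and a minimal cluster size. Neither is needed here.

**Theorem 10 (Consistency for K-means)** *If $\int\|x\|^2dP<\infty$ and no constraint is imposed, then $Q(f_n)\to Q^*$ almost surely.*

*Proof.* By the ergodic theorem, $\|x\|^2$ is almost surely uniformly integrable with respect to the family $\{P,P_1,P_2,\dots\}$. Let $\mu_n\to\mu$ weakly, with first marginals in this family. Then the masses and the first and second moments of $\mu_n^k$ converge. If $\mu^k\ne0$, the $k$-th term of $\Psi$ therefore converges. If $\mu^k=0$, this term lies between $0$ and $\int\|x\|^2d\mu_n^k$, which tends to $0$. Hence $\Psi(\mu_n)\to\Psi(\mu)$. The two observations above give Conditions 1 and 3, and Condition 2 is void. □

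## 5 Proof of Theorem 2

Both examples mix a dependent sequence $(Z_t)$ with a uniform background. According to independent fair coins, $X_t$ is either $Z_t$ or a fresh uniform point of $[0,1]$. In both examples $Z_t$ is uniform, and so is $P$. Then $Q^*=0$, since we can give label 1 to a fraction $c$ of each of many short intervals.

### 5.1 Too many seeds

For a stationary sequence, let $\rho(k)$ be the supremum of the correlations between square integrable functions of the terms at times $\le0$ and at times $\ge k$. We use three standard facts (Bradley, 2005):

- $\alpha(k)\le\rho(k)$;
- $\rho(k)\to0$ for a finite irreducible aperiodic Markov chain;
- for countably many independent sequences, the joint coefficient $\rho(k)$ is the supremum of the individual ones (the Csáki–Fischer theorem).

The building block is a sequence whose ones occur in large clumps although its past and future are only weakly correlated.

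**Lemma 11** *Let $0<\varepsilon\le1/4$ and $n\ge2$. There is a stationary $\{0,1\}$-valued sequence with mean $1/\nu$, where $n^{1-\varepsilon}/\varepsilon\le\nu\le2n^{1-\varepsilon}/\varepsilon$, such that $\rho(1)\le30\varepsilon$ and $\rho(k)\to0$. Among $n$ consecutive terms, there is a one with probability at most $2\varepsilon$, and there are more than $k$ ones with probability at most $(1-n^{-\varepsilon})^k$.*

*Proof.* Take the stationary renewal sequence whose gaps $\tau$ satisfy
$$\Gamma(k):=\Pr(\tau\ge k)=\begin{cases}k^{-\varepsilon},&1\le k\le n,\\ n^{-\varepsilon}(1-\varepsilon/n)^{k-n},&k\ge n.\end{cases}$$
The mean gap $\nu=\sum_{k<n}k^{-\varepsilon}+n^{1-\varepsilon}/\varepsilon$ lies in the stated range. Let the last one at a time $\le0$ be at $1-L$, and let the next be at $R\ge1$. Then
$$\Pr(L=i,R=j)=\Pr(\tau=i+j-1)/\nu,\qquad\Pr(L=i)=\Pr(R=i)=\Gamma(i)/\nu .$$
In particular $\Pr(R\le n)\le2\varepsilon$. Having more than $k$ ones requires the $k$ gaps after the first one to be shorter than $n$, which gives the last claim. The age of the renewal sequence, capped at $n$, is a finite irreducible aperiodic chain, so $\rho(k)\to0$.

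It remains to bound $\rho(1)$. Given $(L,R)$, all other gaps are i.i.d., so it suffices to bound the correlation of functions $\varphi(L)$ and $\psi(R)$. The tail of $\tau$ is geometric, so the law of $R$ given $L$ depends only on $\min(L,n)$, and symmetrically. Passing to conditional expectations and subtracting constants, we may assume that $\varphi$ and $\psi$ vanish on $[n,\infty)$.

For $i,j<n$,
$$\Pr(\tau=i+j-1)\le\frac{4\varepsilon}{(i+j-1)^{1+\varepsilon}}\le\frac{4\varepsilon\sqrt{\Gamma(i)\Gamma(j)}}{i+j-1}.$$
Hilbert's inequality $\sum x_iy_j/(i+j-1)\le\pi\|x\|_2\|y\|_2$ gives $|\mathbb E\varphi\psi|\le4\pi\varepsilon\sqrt{\mathbb E\varphi^2\,\mathbb E\psi^2}$. Also $(\mathbb E\varphi)^2\le2\varepsilon\,\mathbb E\varphi^2$, and likewise for $\psi$. Hence $\rho(1)\le(4\pi+2)\varepsilon/(1-2\varepsilon)\le30\varepsilon$. □

*Proof of Theorem 2(a).* We construct independent sequences of digits $(D_t^j)_t$ for $j\ge1$. Put $n_0=1$. At level $j$, set $T=n_{j-1}$ and $\varepsilon=1/(4jT)$, and choose a large $n=n_j>T$ with $m(n)\ge n^{1-\varepsilon/4}$.

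With $\nu$ from Lemma 11, use the symbols $0,\dots,N_j-1$, where $N_j=\lceil j\nu\rceil$. For each symbol independently, interleave $T$ independent copies of the sequence in the lemma, one on each residue class of time modulo $T$. The result is stationary. Call the symbol *active* when its sequence equals one. Using fresh randomness, draw $D_t^j$ uniformly from the symbols active at time $t$, or from all symbols if none is active.

By symmetry $D_t^j$ is uniform, and any $T$ consecutive digits are independent. Put
$$Z_t=\sum_{j\ge1}\frac{D_t^j}{N_1\cdots N_j}.$$
Each level has $\rho(k)\to0$, and level $j$ has $\rho(1)\le8/j$. Hence $(X_t)$ is strongly mixing.

Fix $j$. The digits of later levels are i.i.d. uniform at times $1,\dots,n_j$, so the law of the sample does not depend on later choices. In Steps 1 and 2, asymptotic notation refers to $n=n_j\to\infty$ with the earlier levels fixed.

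*Step 1: the empirical optimum is very small.* Divide $[0,1]$ into $M=N_1\cdots N_j=\Theta(n^{1-\varepsilon})$ equal intervals, called *sites*. Put $h=n^{-1+\varepsilon/2}$ and $v=n^{-1+3\varepsilon/4}$. We claim that, with probability tending to one, every subinterval of length $h$ contains a seed and has $P_n$-mass between $ch$ and $v$.

The seed and the lower bound are supplied by the background points. This follows from Chernoff's inequality and a union bound over a grid of mesh $1/n$.

For the upper bound, with probability tending to one every symbol occurs $O(n^\varepsilon\log^2n)$ times among $D_1^j,\dots,D_n^j$. This follows from Lemma 11 for the times at which the symbol is active, and from Chernoff's inequality for the times at which no symbol is active. Given the first $j$ digits, the $Z_t$ are independent and uniform in their sites. So an interval of length $h$ has conditional expected count $O(n^{\varepsilon/2}\log^2n)$, background included. Another Chernoff and union bound proves the claim.

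On this event, each Voronoi cell has length at most $2h$ within $[0,1]$ and empirical mass at most $2v$. Write $F_f(u)=P_n(x\le u,f=1)-cu$. Label the cells from left to right, using label 1 exactly when the current value of $F_f$ is at most $0$. Then $F_f\le2v$ everywhere, and $F_f\ge-2ch$ on cells with label 2. Within a run of cells with label 1 we have $F_f(u+h)\ge F_f(u)$, so $F_f\ge-3ch$ there. Consequently every minimizer satisfies $Q_n(f_n)\le2v$.

*Step 2: the second cluster is too small.* Let $W$ be the union of the sites whose $j$-th digit is never active during $1,\dots,n$. Let $\zeta$ be the fraction of these times at which no symbol is active. Writing $|\cdot|$ for length, we have
$$\mathbb E(1-|W|)\le2\varepsilon T=1/(2j),\qquad\mathbb E\zeta\le e^{-j}.$$

Put $\eta=n^{-\varepsilon/8}$. Let $\psi$ vanish outside $W$ and at the endpoints of all sites. Within each site of $W$, let it equal $1$ at distance at least $\eta/M$ from the endpoints, and be linear in between. Integration by parts gives
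$$\Big|\int\psi\,dF_{f_n}\Big|\le\frac M\eta\,Q_n(f_n)=o(1).$$
Hence $P_n(W\cap\{f_n=1\})\ge c|W|-o(1)$.

On the other hand, $Z_t$ falls in $W$ only when no symbol is active, and the background is independent of $W$. So $P_n(W)\le|W|/2+\zeta+o_{\Pr}(1)$. It follows that $W$ contains at most $k=(0.01+\zeta+o_{\Pr}(1))n$ sample points with label 2.

Every nonempty cell contains its seed, so at most $k$ cells with label 2 lie inside $W$. Together they contain at most $k$ background points, and so they are covered by at most $2k$ spacings of the background points. There are about $n/2$ such points. By the representation of uniform spacings as normalized exponential variables, the sum of all squared spacings is $(4+o_{\Pr}(1))/n$. By Cauchy–Schwarz, these cells have total length at most $\sqrt{0.08+8\zeta}+o_{\Pr}(1)$. The cells meeting both $W$ and its complement have total length $O(hM)=o(1)$. Thus
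$$|\{f_n=2\}\cap[0,1]|\le(1-|W|)+\sqrt{0.08+8\zeta}+o_{\Pr}(1). \tag{7}$$

*Step 3: conclusion.* Choose $n_j$ so large that, with probability at least $1-1/j$, (7) holds with last term at most $1/j$. As $j\to\infty$, the right side of (7) is then at most $0.29$ with probability tending to one. On that event,
$$Q(f_{n_j})\ge\int_0^1(0.51u-0.29)_+\,du>\frac1{25}.\qquad\square$$

### 5.2 Ergodic data

The argument follows the stagewise strategy that Adams and Nobel (1998) used for density estimation; see also Nobel (1999).

*Proof of Theorem 2(b).* Suppose that a consistent rule $f_n$ exists. Let the binary digits of $Z_t$ be independent stationary symmetric two-state chains, the $k$-th switching with probability $\delta_k$. Write $Q_{P'}$ for the objective (1) under a distribution $P'$, and keep $Q$ for the uniform distribution.

Start with $\delta_1=1/2$, and suppose that $\delta_1,\dots,\delta_j>0$ have been chosen. Set the remaining $\delta_k$ to zero for the moment. Given the frozen digits, $(X_t)$ is stationary and ergodic. Its marginal $P'$ consists of half the uniform distribution and $2^j$ atoms, which almost surely lie in $(0,1)$. Since $c<1/2$, we have $\inf Q_{P'}=0$. So $Q_{P'}(f_n)\to0$ in conditional probability.

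An atom with label 1 creates a jump in $P'(x\le u,f=1)$, which bounds $Q_{P'}(f)$ away from zero. If all atoms have label 2, then $P'(x\le u,f=1)$ is half the corresponding uniform probability. In that case the triangle inequality gives
$$Q(f)\ge c/2-2Q_{P'}(f).$$
Averaging over the frozen digits, we find $n_j>n_{j-1}$ with $\Pr(Q(f_{n_j})\ge1/5)\ge1-1/j$. Now set $\delta_{j+1}=2^{-j-1}/n_j$ and continue.

The final sequence is a factor of a countable product of mixing systems, so it is ergodic. Its marginal is uniform. Up to time $n_j$ it can be coupled to agree with the sequence of stage $j$, except with probability at most $n_j\sum_{k>j}\delta_k\le2^{-j}$. Therefore $\Pr(Q(f_{n_j})\ge1/5)\to1$, although $Q^*=0$. This is a contradiction. □
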